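# Primal and Dual Sparsity in Extreme Classification: A Tight Smoothed Bound and Exact Training in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_1$-regularized linear classification with $N$ samples, $D$ features and a very large number $K$ of labels. Primal-dual sparse methods for this problem assume that few variables are active at the optimum. We prove that this holds after any bounded design is perturbed by Gaussian noise of standard deviation $\sigma$. With high probability, a label with an intercept and $n_k$ positive samples has $\tilde O(n_k/\sigma^2)$ nonzero weights in every exact solution. The bound holds simultaneously for all labelings, all regularization parameters and all the usual margin losses. For the max-margin loss, every vertex of the dual polytope is comparably sparse. A matching lower bound shows that the worst-case size of a multiclass model is $\tilde\Theta(N\min\{K,\sigma^{-2}\})$.

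The same mechanism gives a fast algorithm. It computes the exact one-versus-all max-margin classifier of a label in $\tilde O((N+D)n_k/\sigma^4+\mathrm{poly}(n_k/\sigma))$ operations. For rare labels, all $K$ classifiers together cost little more than reading the data.

## 1. Introduction

A flat linear model for Extreme Classification has $DK$ weights, and direct evaluation of one gradient on dense data costs $NDK$ operations. Low-rank embeddings and label trees reduce this cost by restricting the predictor.

Yen et al. (2016) proposed to keep the flat model and exploit sparsity of its solution. For the max-margin loss with an $\ell_1$ penalty, they showed that the primal and dual optima satisfy $nnz(W^*)\le nnz(A^*)$ on generic designs. They treated sparsity of $A^*$ itself as a property of the data, and supported sparsity of the Elastic Net solution by experiments. For one-versus-all training, Yen et al. (2017) used an intercept to bound the $\ell_1$ norms of the solutions by the number of positive samples. Norm bounds give sparse *approximations*, whose size grows polynomially with the accuracy. They do not bound the support of the solution. Support bounds for the Lasso, such as that of Foucart et al. (2020), require a sparse ground truth, a restricted isometry and a sufficiently large penalty.

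There is a similar gap on the algorithmic side. Sublinear methods for games and classifiers (Grigoriadis & Khachiyan, 1995; Clarkson et al., 2012; Babichev et al., 2019) take time polynomial in the inverse error. For exact solutions of an $n\times n$ game with supports of size $k$, Maiti et al. (2023) obtain $\tilde O(nk^5)$ entry queries, but no comparable running time.

In this paper we address both questions in the smoothed model of Spielman & Teng (2004). We assume no sparse ground truth, no incoherence and no relation among the labels. The basic observation is that a dual vector $\alpha$ can nearly tie only about $\|\alpha\|_1^2/(\sigma^2\|\alpha\|_2^2)$ features, however many nonzero entries it has. An intercept forces $\|\alpha\|_1^2/\|\alpha\|_2^2=O(n_k)$. This gives primal sparsity directly, and dual sparsity follows from the same count. We also show that genericity alone is not enough: there are continuous distributions on which every classifier that fits the data has $\Omega(NK/\log D)$ weights.

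We then turn the scarcity of near ties into a working-set method. Each round adds few variables and captures half of the optimal solution's mass that is still missing. Suppose $D\ge N$, each sample has $O(1)$ labels, and $\max_k n_k/\sigma=N^{o(1)}$. Then the method trains all one-versus-all classifiers exactly in $\tilde O(N^{1+o(1)}D)$ operations.

## 2. Problem Formulation

The design matrix is $X=M+\sigma G\in\mathbb R^{N\times D}$. Here $M$ is any fixed matrix with entries in $[-1,1]$, $G$ has independent standard Gaussian entries, and $0<\sigma\le1$. The label matrix is $Y\in\{0,1\}^{N\times K}$. Label $k$ has $n_k$ positive samples, so $\sum_k n_k=nnz(Y)$.

Fix $0<\delta\le1/2$ and set
$$L=\ln\frac{8ND}{\delta},\qquad B=1+\sigma\sqrt{2L},\qquad \gamma=\frac{\sigma}{64\sqrt L},\qquad \Lambda=\frac{30B^2L^2}{\gamma^2}.$$
The notation $\tilde O$ hides powers of $\log(NDK/(\sigma\delta))$. Thus $\Lambda=\tilde O(\sigma^{-2})$. We consider
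$$\min_{W,b}\;F(XW+\mathbf 1b^T)+\lambda\|W\|_1+\frac\mu2\|W\|_F^2+\lambda_0\|b\|_1,\tag{1}$$
where $\|W\|_1$ is the entrywise norm, $\lambda>0$, $\mu\ge0$ and $0\le\lambda_0\le\lambda/(2B)$.

We call $F:\mathbb R^{N\times K}\to\mathbb R$ *admissible* if it is convex and is nondecreasing in $z_{ik}$ whenever $y_{ik}=0$. Examples are the multiclass softmax loss, the one-versus-all hinge, squared hinge and logistic losses, and the separation ranking loss
$$F(Z)=\sum_{i=1}^N\ \max_{k:\,y_{ik}=0}\ \max_{p:\,y_{ip}=1}(1+z_{ik}-z_{ip})_+.\tag{2}$$
Taking $\lambda_0=0$ gives a free intercept. Taking loss (2), $\mu=0$ and $\lambda_0=\lambda/(2B)$ gives exactly the $\ell_1$ problem of Yen et al. (2016), with a constant feature of value $2B$ appended.

**Few Near Ties.** For $u\ne0$, let $\kappa(u)=\|u\|_1^2/\|u\|_2^2$. The following lemma is proved in Appendix A.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which all entries of $X$ lie in $[-B,B]$ and, for every $u\ne0$ and $t\in\mathbb R$,*
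$$\#\{j:(X^Tu)_j\ge t-\gamma\|u\|_2\}\le2\,\#\{j:(X^Tu)_j>t\}+\Lambda\kappa(u).\tag{3}$$
*On $\mathcal E$, the same inequality holds with $X$ in place of $X^T$.*

Applying (3) to $u$ and $-u$ at $t=\|X^Tu\|_\infty$ gives
$$\#\{j:|(X^Tu)_j|\ge\|X^Tu\|_\infty-\gamma\|u\|_2\}\le2\Lambda\kappa(u).\tag{4}$$
In particular,
$$D>2\Lambda\kappa(u)\quad\Longrightarrow\quad\|X^Tu\|_\infty>\gamma\|u\|_2.\tag{5}$$

**Primal Sparsity.** Work on $\mathcal E$. A minimizer of (1) has a multiplier $A=(\alpha_k)_{k\le K}\in-\partial F$ such that
$$X^T\alpha_k\in\lambda\,\partial\|w_k\|_1+\mu w_k,\qquad|\mathbf 1^T\alpha_k|\le\lambda_0.\tag{6}$$
By admissibility, the positive part $\alpha_k^+$ is supported on the $n_k$ positive samples.

Suppose $\|X^T\alpha_k\|_\infty\ge\lambda$, as happens whenever $w_k\ne0$. Then $\lambda\le B\|\alpha_k\|_1$, so $|\mathbf 1^T\alpha_k|\le\|\alpha_k\|_1/2$. Since $2\|\alpha_k^+\|_1=\|\alpha_k\|_1+\mathbf 1^T\alpha_k$, we get
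$$\lambda/B\le\|\alpha_k\|_1\le4\|\alpha_k^+\|_1\le4\sqrt{n_k}\,\|\alpha_k\|_2.\tag{7}$$
Hence $\kappa(\alpha_k)\le16n_k$, and $h:=\gamma\|\alpha_k\|_2$ is at least $\gamma\lambda/(4B\sqrt{n_k})$.

Apply (3) to $\pm\alpha_k$ at $t=\lambda+h$. By (6),
$$nnz(w_k)\le2\,\#\{j:\mu|w_{jk}|>h\}+32\Lambda n_k.$$
The count on the right is at most $\mu\|w_k\|_1/h$. We have proved the following.

**Theorem 1 (Primal Sparsity).** *On $\mathcal E$, for every $K$, every $Y$, every admissible $F$ and all parameters as above, every minimizer of (1) satisfies*
$$nnz(w_k)\le32\Lambda n_k+\frac{8B\mu\sqrt{n_k}}{\gamma\lambda}\|w_k\|_1\qquad\text{for all }k.$$
*In particular, if $\mu=0$, then $nnz(W)=\tilde O(nnz(Y)/\sigma^2)$ for every $\lambda>0$.*

The labels may depend on the noise. The dual may be completely dense, as it is for softmax. For the Elastic Net with loss (2), comparison with the zero model gives $\|W\|_1\le N/\lambda$. Its additional weights therefore number $\tilde O(\mu N\sqrt{\max_kn_k}/(\sigma\lambda^2))$.

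**Dual Sparsity.** For loss (2) and $\mu=0$, the dual of (1) maximizes $\sum_{i,k}y_{ik}\alpha_{ik}$ over the polytope
$$(2y_{ik}-1)\alpha_{ik}\ge0,\quad\sum_k\alpha_{ik}=0,\quad\sum_ky_{ik}\alpha_{ik}\le1,\quad|\mathbf 1^T\alpha_k|\le\lambda_0,\quad\|X^T\alpha_k\|_\infty\le\lambda.\tag{8}$$
At a vertex, the number of nonzero coordinates is at most the number of tight constraints other than sign constraints. The three middle families contribute at most $2N+K$. If a feature constraint of label $k$ is tight, then (7) holds, and (4) shows that at most $32\Lambda n_k$ of them are tight. This proves the next theorem.

**Theorem 2 (Dual Sparsity).** *On $\mathcal E$, for every $Y$ and every $\lambda>0$, every vertex $A$ of (8) satisfies*
$$nnz(A)\le32\Lambda\,nnz(Y)+2N+K.$$

In a multiclass problem with $K\le N$, an optimal vertex thus has $\tilde O(\sigma^{-2})$ active labels per sample on average. The $\ell_1$ penalty matters here. With an $\ell_2$ penalty alone, all margin constraints of a multiclass SVM can be active on high-dimensional Gaussian data (Wang et al., 2021).

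**Tightness.** Appendix B shows that the dependence on $\sigma$ is optimal, whatever training method is used.

**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $m\ge1$, $N=3mK$, $D\ge N$ and $\sigma\le1/400$. There are a matrix $M$ and a balanced multiclass labeling such that, with probability at least $1-1/D$, every $(W,b)$ that ranks each training label strictly first satisfies*
$$nnz(W)\ge\frac{c\,N\min\{K,\sigma^{-2}\}}{\ln D}.$$
*For loss (2), $\mu=0$ and sufficiently small $\lambda$, every minimizer of (1) is such a classifier.*

For $\mu=0$, general position gives $nnz(w_k)\le nnz(\alpha_k)\le N$ (Yen et al., 2016). Theorems 1 and 3 therefore determine the worst-case multiclass model size as $\tilde\Theta(N\min\{K,\sigma^{-2}\})$. When $\sigma\le K^{-1/2}$, both optima can have $\Omega(NK/\log D)$ nonzero entries.

## 3. Algorithm

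We first treat one-versus-all training. From now on $Y$ is fixed independently of $G$. Consider one label, with positive set $\mathcal P$ of size $n$ and negative set $\mathcal N$. For an integer $1\le\nu\le\min\{n,N-n\}$, define
$$\mathcal C=\Big\{\alpha:\ 0\le\alpha_{\mathcal P}\le\tfrac1\nu,\ \ 0\le-\alpha_{\mathcal N}\le\tfrac1\nu,\ \ \sum_{\mathcal P}\alpha_i=1=-\sum_{\mathcal N}\alpha_i\Big\}.$$
The $\ell_1$-SVM in its $\nu$-parametrization (cf. Demiriz et al., 2002) is the game
$$v^*=\max_{\|w\|_1\le1}\ \min_{\alpha\in\mathcal C}\alpha^TXw=\min_{\alpha\in\mathcal C}\|X^T\alpha\|_\infty.\tag{9}$$
The inner minimum is the mean of the $\nu$ lowest positive scores minus the mean of the $\nu$ highest negative scores. The case $\nu=1$ is the hard margin. If $v^*>0$, a rescaled solution solves the one-versus-all hinge problem with free intercept at $\lambda=\nu v^*$, with multiplier $\nu\alpha^*$.

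For $I\subseteq\mathcal N$ with $|I|\ge\nu$ and nonempty $J\subseteq[D]$, the *restricted game* $(I,J)$ keeps only the rows $\mathcal P\cup I$ and the columns $J$.

### 3.1. Stochastic Search

We need to find nearly violated constraints without multiplying by $X$. Our search combines the sampled multiplicative weights of Grigoriadis & Khachiyan (1995) with the sample-and-solve principle of Clarkson (1995) and Assadi (2024).

Its inputs are a matrix $Z\in[-B,B]^{d\times d'}$, an accuracy $\epsilon\le1$, an integer $\nu\ge1$ and a failure probability $\delta'$. For a large absolute constant $C$, set
$$T=\Big\lceil C\frac{B^2}{\epsilon^2}\ln\frac{B(d+d')}{\epsilon\delta'}\Big\rceil,\qquad\beta=\frac1{6B}\sqrt{\frac{2\ln d}T}.$$
Step $t=1,\dots,T$ has three parts.

1. Draw $\nu^2T$ independent indices from $p_t\propto\exp(\beta\sum_{t'<t}\hat\rho_{t'})$.
2. Receive $(u_t,\theta_t,\xi_t)$ such that the residual $\rho_t=Zu_t-\theta_t\mathbf 1-\xi_t$ is nonpositive on the drawn indices. We require $\|u_t\|_1\le2$, $|\theta_t|\le2B$, $\|\xi_t\|_\infty\le2B$ and $\|\xi_t\|_1\le2\nu B$. The triple may depend on all draws so far.
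3. Draw $l$ with probability $|u_{tl}|/\|u_t\|_1$. Form $\hat\rho_t$ from $\rho_t$ by replacing $Zu_t$ with $\|u_t\|_1\mathrm{sgn}(u_{tl})Ze_l$, or with zero if $u_t=0$.

A step costs $\tilde O(d+d'+\nu^2T)$ operations. Bars denote averages over the $T$ steps, and the *estimate* $\hat\rho$ is the average of the $\hat\rho_t$.

**Lemma 2.** *With probability at least $1-\delta'$, all entries of $\bar\rho$ are at most $\epsilon$, and $\|\hat\rho-\bar\rho\|_\infty\le\epsilon$.*

### 3.2. Fully-Corrective Halving

Set
$$s=8\Lambda n,\quad\epsilon=\frac{\gamma}{10\sqrt s},\quad\eta=\frac{\delta\sigma^2}{40B^2KN^2D(N+D)},\quad\zeta=\frac{\epsilon\eta}4,\quad R=\Big\lceil\log_2\frac4\eta\Big\rceil.$$

**Algorithm 1.** Initialize $I$ with any $\nu$ negative samples and $J$ with any one feature. Repeat the following round $R$ times.

1. Start a sample search with $Z=X_{\mathcal N}$ and parameter $\nu$. Start a feature search with $Z=[X,-X]^T$ and parameter $1$. Both use accuracy $\epsilon$, failure probability $\delta/(2RK)$ and the larger of their two values of $T$.
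2. At each of the $T$ steps:
   - Let $\hat I$ and $\hat J$ be the samples and features drawn.
   - Find a feasible pair $(w,\alpha)$ with duality gap at most $\zeta$ in the game $(I\cup\hat I,J\cup\hat J)$. Extend it by zeros.
   - Let $v=\max_{j\in J\cup\hat J}|(X^T\alpha)_j|$, and let $\theta$ be the $\nu$-th largest score $\langle x_i,w\rangle$ on $I\cup\hat I$.
   - Put $\xi_i=(\langle x_i,w\rangle-\theta)_+$ on $I\cup\hat I$, and $\xi_i=0$ elsewhere.
   - Pass $(w,\theta,\xi)$ to the sample search and $(\alpha,v,0)$ to the feature search.
3. Add to $I$ and $J$ every sample and feature that has an estimated residual of at least $-2\epsilon$.

After the last round, solve the game $(I,J)$ exactly and return its $w$.

The drawn indices are discarded after each step. Only step 3 enlarges the working sets.

### 3.3. Convergence

We count real arithmetic operations, including comparisons, exponentials and random draws. The proofs for this section are in Appendix C.

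**Theorem 4 (Exact Training).** *With probability at least $1-4\delta$, the following holds for all labels with $0<n_k<N$ and $8\Lambda n_k<D$. Problem (9) has a unique solution, and Algorithm 1 returns it exactly in*
$$\tilde O\big((N+D)\,n_k/\sigma^4+(n_k/\sigma)^{C}\big)$$
*operations, where $C$ is an absolute constant.*

The first terms sum to $\tilde O((N+D)\,nnz(Y)/\sigma^4)$. For constant $\sigma$, this matches up to logarithms the cost of directly computing $XW$ and $X^TA$ once at the sparsity of Theorems 1 and 2.

The feature half of the method also applies to losses that couple the labels, including (2). A *restricted solve* returns a minimizer of (1) and its multiplier when each label may use only a given set of features.

**Theorem 5 (Coupled Losses).** *Let $F\ge0$ be admissible, $\mu=\lambda_0=0$ and $n=\max_kn_k\ge1$. Assume that (1) and its restrictions attain their minima. For any $\lambda>0$ and $R\ge1$, there is $T=\tilde O(n^2\sigma^{-4}\log(2R))$ such that, with probability at least $1-3\delta$, $RT$ restricted solves find an objective value within a factor $1+2^{-R}$ of the optimum. Each solve uses $O(T+\Lambda nR)$ features per label and needs $\tilde O(K(N+D+T))$ further operations.*

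This linear rate needs neither smoothness nor strong convexity, and it does not depend on $\lambda$.

## 4. Practical Issues

### 4.1. The Intercept

Theorem 1 is false without an intercept. Take $M=0$, $D\ge N$ and one-versus-all hinge losses with small $\lambda$, so that each label is separated. By Wendel's (1962) formula, $r$ given features separate a fixed label through the origin with probability at most $2^{1-N}N^r$. A union bound over $D^r$ supports shows that even a label with one positive sample needs $\Omega(N/\log(ND))$ weights.

### 4.2. Scope

The perturbation is dense. The results therefore concern dense features and do not cover sparse bag-of-words matrices with their zeros preserved. Constants are not optimized, and we make no claim about test accuracy or practical running time. Theorem 5 does not bound the time inside a restricted solve, so almost linear exact training remains open for the coupled loss.

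## 5. Appendix A: Proof of Lemma 1

The first step is a Gaussian tail comparison of a kind common in smoothed analysis (see Bach & Huiberts, 2025). The last step uses Maurey's sampling method (Pisier, 1981).

**One vector and one threshold.** Fix $u'\ne0$ and $a\in\mathbb R$. The variables $Z_j=(X^Tu')_j$ are independent Gaussians with standard deviation $\sigma\|u'\|_2$. Put $a'=a-8\gamma\|u'\|_2$, so that $[a',a]$ has length $1/(8\sqrt L)$ in standard units. We claim
$$\Pr[Z_j\ge a']\le\tfrac32\Pr[Z_j>a]+1/D.\tag{10}$$
If $a'$ is at least $\sqrt{2L}$ standard deviations above the mean, the left side is at most $e^{-L}\le1/D$.

Otherwise, recall that the standard Gaussian hazard rate at $z$ is at most $1+\max\{z,0\}$. On our interval this is at most $2+\sqrt{2L}\le3\sqrt L$, because $L\ge\ln16$. The two tails therefore differ by a factor of at most $e^{3/8}<3/2$. This proves (10).

Let $\chi_j=\mathbb 1[Z_j\ge a']-2\cdot\mathbb 1[Z_j>a]$. Then
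$$\mathbb E\,2^{\chi_j}=1+\Pr[a'\le Z_j\le a]-\tfrac12\Pr[Z_j>a]\le1+1/D.$$
Independence and Markov's inequality give $\Pr[\sum_j\chi_j>x]\le e\,2^{-x}$.

**A union bound.** Let $U_m$ be the set of nonzero averages of $m$ signed coordinate vectors, so $|U_m|\le(2N)^m$. Let $\Gamma_m=m^{-1}\mathbb Z\cap[-4B,4B]$, so $|\Gamma_m|\le9Bm$. We require
$$\sum_j\chi_j\le10mL\qquad\text{for all }m\ge1,\ u'\in U_m,\ a\in\Gamma_m.\tag{11}$$
Since $2N\le e^L$ and $9eBm\le e^{2mL}$, this fails with probability at most
$$\sum_{m\ge1}e^{3mL}2^{-10mL}\le\sum_{m\ge1}e^{-3mL}\le\delta/4.$$
The same bound holds for the transposed statement. Some entry of $X$ lies outside $[-B,B]$ with probability at most $2NDe^{-L}=\delta/4$. Let $\mathcal E$ be the event that none of these three failures occurs.

**All vectors.** Fix $X\in\mathcal E$. By homogeneity, assume $\|u\|_1=1$. Set $h=\gamma\|u\|_2$ and $m=\lceil2B^2L/h^2\rceil$. Let $u'$ be the average of $m$ independent vectors, each equal to $\mathrm{sgn}(u_i)e_i$ with probability $|u_i|$.

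Test $u'-u$ against the $D$ columns of $X$ and against $u/\|u\|_2$. By Hoeffding's inequality, each inner product exceeds $h$ in absolute value with probability at most $2e^{-L}$. As $2(D+1)e^{-L}<1$, some $u'\in U_m$ satisfies
$$\|X^T(u-u')\|_\infty\le h,\qquad\|u'\|_2\ge\|u\|_2-h\ge\|u\|_2/2.$$

Inequality (3) is trivial unless $t\in[-B,2B]$. In that case choose $a\in\Gamma_m\cap[t+h,t+2h]$, which is possible because $1/m\le h$. Then $a'\le a-4h\le t-2h$. It follows that
$$(X^Tu)_j\ge t-h\ \Rightarrow\ Z_j\ge a',\qquad Z_j>a\ \Rightarrow\ (X^Tu)_j>t.$$
Now (11) gives (3), since $10mL\le30B^2L^2/h^2=\Lambda\kappa(u)$. ∎

The proof also applies, with the same constants, to any fixed subset of the columns.

## 6. Appendix B: Proof of Theorem 3

**Construction.** Let $r_0=\lfloor c_0Km/\ln D\rfloor$ for a small absolute constant $c_0$. There are vectors $a_{kl}\in\{\pm1\}^D$, for $k\le K$ and $l\le m$, such that
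$$\#\{(k,l):|\langle a_{kl},u\rangle|\ge\|u\|_2/2\}\ge Km/8\qquad\text{whenever }nnz(u)\le r_0.\tag{12}$$
To see this, draw them uniformly. The Paley–Zygmund inequality gives each event probability at least $3/16$. These events form a class of VC dimension $O(r_0\ln D)$. The expected uniform deviation of their frequencies is therefore $O(\sqrt{r_0\ln D/(Km)})$ (Vershynin, 2018, Section 8.3), which is below $1/16$ for small $c_0$.

Class $k$ consists of three blocks of $m$ rows, with means $(a_{kl})_l$, $(-a_{kl})_l$ and $0$.

An $m\times r$ standard Gaussian matrix has norm above $\sqrt m+\sqrt r+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t^2=8r\ln D$ and a union bound over blocks, values of $r$ and column sets. With probability at least $1-1/D$, every block and every $r$-sparse $u$ satisfy
$$\frac\sigma m\sum_{i\in\text{block}}|\langle g_i,u\rangle|\le\rho_r\|u\|_2,\qquad\rho_r=\sigma\Big(1+4\sqrt{\frac{r\ln D}m}\Big),\tag{13}$$
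where $g_i$ is row $i$ of $G$.

**Analysis.** Let $(W,b)$ rank every training label strictly first. Set $r=2\lfloor16\,nnz(W)/K\rfloor$, and let $\mathcal K$ be the set of classes with at most $r/2$ nonzero weights. Then $|\mathcal K|\ge15K/16$, and in particular $|\mathcal K|\ge2$.

Two classes with equal weight vectors cannot both win strictly at some sample. Hence $r\ge2$, and the diameter
$$\Delta=\max_{k,k'\in\mathcal K}\|w_k-w_{k'}\|_2$$
is positive. Let it be attained by classes $p$ and $q$. If $r>r_0$, then $nnz(W)\ge Kr/32$ already gives the claim. So assume $r\le r_0$.

Fix $k\in\mathcal K$. Class $p$ wins on its zero-mean block, so averaging with (13) gives $b_k-b_p\le\rho_r\Delta$. Class $k$ wins on its two signed blocks. Writing $g^\pm_{kl}$ for their noise, we have
$$\langle\pm a_{kl}+\sigma g^\pm_{kl},\,w_p-w_k\rangle\le b_k-b_p\le\rho_r\Delta.$$
Applying (13) to both blocks gives $\frac1m\sum_l|\langle a_{kl},w_p-w_k\rangle|\le3\rho_r\Delta$. The same holds with $q$ in place of $p$. Therefore
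$$\sum_{k\in\mathcal K}\sum_l|\langle a_{kl},w_p-w_q\rangle|\le6Km\rho_r\Delta.$$

By (12), at least $Km/8-Km/16$ terms on the left are at least $\Delta/2$. Thus $\rho_r\ge1/192$. Since $\sigma\le1/400$, this forces $r\ge m/(1600^2\sigma^2\ln D)$. The bound again follows from $nnz(W)\ge Kr/32$.

Finally, $X$ has full row rank almost surely, so some model has zero loss (2). For small $\lambda$ the optimal objective is below $1$. Every minimizer then has loss below $1$ on each sample, and so ranks its label strictly first. ∎

## 7. Appendix C: Convergence Proofs

### 7.1. Proof of Lemma 2

Let $\hat p_t$ be the empirical distribution of the indices drawn at step $t$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'/2$, all steps satisfy
$$\|Z^T(p_t-\hat p_t)\|_\infty\le\epsilon/16,\qquad\|p_t-\hat p_t\|_\infty\le\epsilon/(16\nu B).$$
These bounds do not involve the received triple. Since $\langle\hat p_t,\rho_t\rangle\le0$ and $\langle p_t-\hat p_t,\mathbf 1\rangle=0$, they imply $\langle p_t,\rho_t\rangle\le\epsilon/4$.

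The entries of $\rho_t$ and $\hat\rho_t$ lie in $[-6B,6B]$, and $\hat\rho_t-\rho_t$ is a martingale difference. By Azuma's inequality, with probability at least $1-\delta'/2$,
$$\|\hat\rho-\bar\rho\|_\infty\le\epsilon/4,\qquad\frac1T\sum_t\langle p_t,\hat\rho_t-\rho_t\rangle\le\epsilon/4.$$
The regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) gives
$$\max_a\hat\rho_a\le\frac1T\sum_t\langle p_t,\hat\rho_t\rangle+6B\sqrt{2\ln d/T}.$$
The last term is at most $\epsilon/4$. Adding the four error terms proves the lemma. ∎

### 7.2. Uniqueness and Small Coordinates

On $\mathcal E$, every $\alpha\in\mathcal C$ has $\|\alpha\|_2\ge n^{-1/2}$ and $\kappa(\alpha)\le4n$. Since $D>s$, (5) gives
$$\|X^T\alpha\|_\infty>\omega:=\gamma/\sqrt n\qquad\text{for all }\alpha\in\mathcal C.\tag{14}$$
In particular, $v^*>0$. The next lemma uses a change of variables in the spirit of Spielman & Teng (2003).

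**Lemma 3.** *Almost surely, every restricted game of positive value, including (9) itself, has a unique saddle point. The probability that $\mathcal E$ holds and some nonzero entry of $w^*$ or $\alpha^*_{\mathcal N}$ has magnitude below $\eta$ is at most $\delta/K$.*

*Proof of uniqueness.* The value $v(X)$ of a game is Lipschitz in its matrix, so it is differentiable almost everywhere. Fix a point of differentiability with $v(X)>0$.

Every optimal $w$ satisfies $v(X+t\mathbf 1_{\mathcal P}e_j^T)\ge v(X)+tw_j$ for all $t$. The derivative therefore determines $w_j$.

Choose $\alpha^\circ$ in the relative interior of the dual optimal set, and put $u=X^T\alpha^\circ/v(X)$. All $\alpha$ in this relative interior have the same tight signed features. For small $|t|$ they satisfy
$$v(X+te_iu^T)\le\|X^T\alpha+t\alpha_iu\|_\infty=v(X)+t\alpha_i.$$
The derivative determines $\alpha_i$, so the dual optimal set is a single point. There are only finitely many restricted games.

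*Proof of the coordinate bound.* Given vectors $(a_l)_{l\in S}$, convex weights $q$, an index $j\in S$ and $0\le\tau<1$, define
$$a_l'=\frac{a_l-\tau a_j}{1-\tau},\qquad q'=(1-\tau)q+\tau e_j.\tag{15}$$
Then $\sum q'_la'_l=\sum q_la_l$. Any linear functional that is constant on the $a_l$ takes the same value on the $a_l'$.

Put $\tau_0=\sigma^2/(20B^2ND)$ and $\eta_1=N\eta\le\tau_0$. We use (15) in two ways, always with $\tau\le\tau_0$ and $0<q_j<\eta_1$.

* *Columns.* The *pattern* is the signed support of $w^*$. The $a_l$ are the corresponding signed columns, and $q=|w^*|$. All these columns have inner product $v^*$ with $\alpha^*$.
* *Rows.* The pattern consists of $S=\{i\in\mathcal N:0<|\alpha_i^*|<1/\nu\}$ and the set of negatives at the cap $1/\nu$. The $a_l$ are the rows in $S$, and $q$ is $|\alpha_S^*|$ normalized. These rows have equal scores under $w^*$. If $S$ is nonempty, its mass is a positive multiple of $1/\nu$, hence at least $1/N$.

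In either case, (15) gives a new matrix and a new feasible pair with the same $Xw$ and the same $X^T\alpha$. In the row case, feasibility uses $q_j'\le2\tau_0<1/\nu$. The new pair is therefore optimal. It has the same pattern, and $q_j'\in(\tau,\tau+\eta_1)$.

Fix the pattern, $j$ and $\tau$. Then (15) is an invertible linear map of $X$ with determinant at least $1$. On $\mathcal E$ it moves each entry by at most $4\tau B$, so it multiplies the Gaussian density by at least $\exp(-12\tau B^2ND/\sigma^2)\ge1/2$. By almost sure uniqueness,
$$\Pr[\text{pattern},\ q_j\in(\tau,\tau+\eta_1)]\ge\tfrac12\Pr[\mathcal E,\ \text{pattern},\ q_j\in(0,\eta_1)].$$
The choices $\tau=0,\eta_1,2\eta_1,\dots\le\tau_0$ give at least $\tau_0/\eta_1$ disjoint events on the left. Hence
$$\Pr[\mathcal E,\ \text{pattern},\ q_j\in(0,\eta_1)]\le(2\eta_1/\tau_0)\Pr[\text{pattern}].$$
Summing over patterns and indices in both cases gives $2(N+D)\eta_1/\tau_0=\delta/K$. ∎

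### 7.3. Proof of Theorem 4

Assume that $\mathcal E$ holds, all searches succeed, and the coordinate bound of Lemma 3 holds for every label. This has probability at least $1-3\delta$.

**The missing mass halves.** The residuals at a step are
$$r_i=\langle x_i,w\rangle-\theta-\xi_i,\qquad g_{j,\pm}=\pm(X^T\alpha)_j-v.$$
They are nonpositive on the working sets and on the drawn indices. At most $\nu$ entries of $\xi$ are nonzero, so the norm conditions of Section 3.1 also hold.

The number $\theta+\|\xi\|_1/\nu$ is the mean of the $\nu$ highest negative scores in the restricted game. For every $\alpha'\in\mathcal C$,
$$\sum_{\mathcal N}|\alpha_i'|\langle x_i,w\rangle\le\theta+\|\xi\|_1/\nu+\sum_{\mathcal N}|\alpha'_i|r_i.$$
The positive part of $\alpha'^TXw$ is at least the mean of the $\nu$ lowest positive scores. Since the restricted gap is at most $\zeta$,
$$\alpha'^TXw\ge v-\zeta-\sum_{\mathcal N}|\alpha_i'|r_i.\tag{16}$$

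Take $\alpha'=\alpha^*$ and use $\alpha^{*T}Xw\le v^*\le\alpha^TXw^*$. Since $\|w^*\|_1=1$, averaging over the round gives
$$\sum_{i\in\mathcal N}|\alpha_i^*|\,\bar r_i+\sum_j|w_j^*|\,\bar g_{j,\mathrm{sgn}(w_j^*)}\ge-\zeta.\tag{17}$$

Give negative sample $i$ mass $|\alpha_i^*|$ and feature $j$ mass $|w_j^*|$. Let $\Phi$ and $\Phi'$ be the total masses outside the working sets before and after the round. By Lemma 2, the average residual is

* at most $0$ on the old working sets,
* at most $\epsilon$ on the newly added indices,
* below $-\epsilon$ on all other indices.

So (17) gives $\epsilon(\Phi-\Phi')-\epsilon\Phi'\ge-\zeta$, that is,
$$\Phi'\le\Phi/2+\zeta/(2\epsilon).\tag{18}$$
Initially $\Phi\le2$. After $R$ rounds, $\Phi\le2^{1-R}+\zeta/\epsilon<\eta$. By Lemma 3, the working sets then contain both supports. Thus $(w^*,\alpha^*)$ is a saddle point of the final restricted game, and it is the only one.

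**Few features are added.** In a given round, let $V=\|X^T\bar\alpha\|_\infty$ and
$$H=\{j:|(X^T\bar\alpha)_j|\ge V-\omega\}.$$
Since $\bar\alpha\in\mathcal C$, (4) gives $|H|\le s$. Lemma 2 gives $V\le\bar v+\epsilon$. Every added feature has $|(X^T\bar\alpha)_j|\ge\bar v-3\epsilon\ge V-4\epsilon$. As $\omega\ge10\epsilon$, it belongs to $H$.

**Few samples are added.** Average (16) with $\alpha'=\bar\alpha$, and recall from (14) that $V>\omega$. This gives
$$V-3\epsilon\le\bar\alpha^TX\bar w\le V-\omega(1-\|\bar w_H\|_1).$$
Hence $\|\bar w_H\|_1\ge1/2$ and $\|\bar w\|_2\ge1/(2\sqrt s)$. It follows that $\kappa(\bar w)\le4s$ and $\gamma\|\bar w\|_2\ge5\epsilon$.

Put $t=\bar\theta+2\epsilon$. A row whose score under $\bar w$ exceeds $t$ is either positive or has $\bar\xi_i>\epsilon$. There are at most $n+2\nu B/\epsilon$ such rows. Every added sample has score at least $\bar\theta-3\epsilon=t-5\epsilon$. The row version of (3) bounds the number of added samples by
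$$2n+4\nu B/\epsilon+4\Lambda s.$$

**Cost.** Write *poly* for a polynomial in $n/\sigma$ and $\log(NDK/(\sigma\delta))$. There are $RT=\tilde O(n/\sigma^4)$ steps. Each costs $\tilde O(N+D)+\mathrm{poly}$ for the searches. Every restricted game has size at most a deterministic bound $k_0=\mathrm{poly}$, so the ellipsoid method reaches gap $\zeta$ in poly operations.

**The final exact solve.** Write (9) as the linear program that maximizes $\nu(\theta^+-\theta^-)-\sum_i\xi_i$ subject to
$$\langle x_i,w\rangle\ge\theta^+-\xi_i\ \ (i\in\mathcal P),\qquad\langle x_i,w\rangle\le\theta^-+\xi_i\ \ (i\in\mathcal N),\qquad\xi\ge0,\qquad\|w\|_1\le1.$$
Split signed variables and add slacks to put it in standard form. Border its constraint matrix with the objective and the right-hand side. The data of a restricted game form a submatrix of size $O(k_0)$.

Each entry of $X$ occurs in only one row. Every minor is therefore an integer polynomial that is affine in each entry of $X$. A nonzero polynomial $P$ of this kind, of degree at most $d$, satisfies
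$$\Pr[|P(X)|<(\sigma a)^d]\le da\qquad(0<a\le1).$$
Indeed, write a nonconstant $P$ as $xP_1+P_0$ with $P_1\ne0$. The Gaussian density bound gives $\Pr[|P|<\sigma a|P_1|]\le a$, and induction applies to $P_1$.

There are $(N+D)^{O(k_0)}$ minors of order $O(k_0)$. By a union bound, with probability at least $1-\delta/K$, each of them is either identically zero or has magnitude at least $2^{-\mathrm{poly}}$. Rounding the final submatrix to poly bits then preserves the signs of all its minors. By Cramer's rule, these signs determine which bases are primal and dual feasible.

Such a basis of the rounded rational program can be found in polynomial time (Grötschel et al., 1988). Solving its linear system with the original entries gives $w^*$ exactly. Over all labels, this step adds at most $\delta$ to the failure probability. ∎

### 7.4. Proof of Theorem 5

If $D\le8\Lambda n$, one solve with all features suffices. Otherwise, initialize each label's working set with the first $\lfloor8\Lambda n\rfloor+1$ features. With probability at least $1-2\delta$, Lemma 1 holds both for $X$ and for this submatrix.

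A restricted multiplier has $\mathbf 1^T\alpha_k=0$ and is nonpositive on the negative samples. Hence $\|\alpha_k\|_1\le2\sqrt n\|\alpha_k\|_2$, and the same holds for averages of such multipliers. Applying (5) to the initial features gives $\gamma\|\alpha_k\|_2\le\lambda$. Thus $\|\alpha_k\|_1\le2Q$, where $Q=\lambda\sqrt n/\gamma$.

Set $\epsilon=\gamma\lambda/(16B\sqrt n)$. In each round, run one feature search per label, with accuracy $\epsilon/Q=\gamma^2/(16Bn)$ and failure probability $\delta/(RK)$. This gives the stated $T$. At each step, perform one restricted solve on the working and drawn features, and pass $(\alpha_k/Q,\lambda/Q,0)$ to search $k$. At the end of the round, add the features with an estimated residual of at least $-2\epsilon/Q$.

Suppose all searches succeed. Then $\|X^T\bar\alpha_k\|_\infty\le\lambda+\epsilon$, and every added feature has $|(X^T\bar\alpha_k)_j|\ge\lambda-3\epsilon$. If any feature is added, then $\|\bar\alpha_k\|_1\ge\lambda/(2B)$, so $\gamma\|\bar\alpha_k\|_2\ge4\epsilon$. By (4), at most $8\Lambda n$ features are added to label $k$.

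Let $W^*$ be optimal with objective $f^*$, and let a restricted solution $W$ have objective $f$. Its multiplier satisfies $\mathbf 1^TA=0$ and $\langle X^TA,W\rangle=\lambda\|W\|_1$. Convexity of $F$ therefore gives
$$0\le f-f^*\le\sum_{j,k}|w^*_{jk}|\big(\mathrm{sgn}(w^*_{jk})(X^T\alpha_k)_j-\lambda\big).$$
Let $\Phi$ and $\Phi'$ be the $\ell_1$ masses of $W^*$ outside the working sets before and after the round. Averaging and splitting the sum as for (18) gives
$$0\le\bar f-f^*\le\epsilon(\Phi-2\Phi').$$
Hence $\Phi'\le\Phi/2$. In round $R$, the best restricted solution satisfies
$$f-f^*\le\epsilon\,2^{1-R}\|W^*\|_1\le2^{-R}\lambda\|W^*\|_1\le2^{-R}f^*.\qquad∎$$
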